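# FOR WHICH CONES DOES THE SECOND-ORDER MULTIPLIER RULE HOLD IN INFINITE DIMENSION?

Claude

*Autonomous unpublished manuscript*

The known second-order multiplier rule for vector problems with ℓ–stable data tests norm limits of difference quotients, and in infinite dimension such limits need not exist. We ask for which closed convex pointed cones with nonempty interior the rule remains true when written without these limits, the multiplier being allowed to depend on the step. For problems in $n$ variables, this happens exactly when the faces of the bases of the dual cones, iterated up to $n$ times, are strongly exposed. Bishop–Phelps cones in Fréchet smooth Banach spaces qualify for every $n$, and the positive cone of $C[0,1]$ for none. For each $n\ge1$ there is a cone in $\ell_2$ for which the rule is true in $n$ variables and false in $n+1$ variables. For infinitely many variables, or with a multiplier independent of the step, the rule is true exactly when the bases are norm compact.

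*Keywords:* ℓ–stable function, $C^{1,1}$–function, vector optimization, Lagrange multiplier, strongly exposed face, strong subdifferentiability

*Classification:* 49K27, 49J52, 90C29, 46B20

## 1. INTRODUCTION

Second-order conditions for nonsmooth problems are usually expressed through limits of difference quotients. In finite dimension, boundedness of the quotients guarantees that such limits exist. This paper deals with what remains of the conditions when they do not.

Let $X\neq\{0\}$ be a real normed space and $Y\ne\{0\}$, $Z$ real Banach spaces. Let $C\subset Y$, $K\subset Z$ be closed convex pointed cones with nonempty interior. For $f\colon X\to Y$ and $g\colon X\to Z$ we study the problem

$$\min f(x),\qquad\text{subject to } g(x)\in-K. \tag{1}$$

The choice $Z=\{0\}$ gives the unconstrained problem, and conditions on $K$ are then void. A feasible point $x$ is *locally weakly efficient* if no feasible $x'$ near $x$ satisfies $f(x')-f(x)\in-\operatorname{int}C$.

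We call the problem *admissible at $x$* if $f$ and $g$ are continuous near $x$ and ℓ–stable at $x$ (see Section 2). They are then Fréchet differentiable at $x$, and we write

$$W=Y\times Z,\quad Q=C\times K,\quad F(h)=(f(x+h)-f(x),\,g(x+h)),\quad a=F(0),\quad A=F'(0).$$

The second-order Hadamard derivative $D_2F(0;u)$ is the set of all norm limits of $2(F(t_ju_j)-a-t_jAu)/t_j^2$ with $t_j\downarrow0$, $u_j\to u$. The dual cone of $Q$ is denoted by $Q^*$.

Finite-dimensional multiplier rules for (1) in terms of $D_2$ are due to Ginchev [6] and to Bednařík and Pastor [1]. Dvorská and Pastor proved the following version for Banach spaces. For further conditions using set-valued derivatives, see [13, 17].

**Theorem 1.1.** ([4, Theorem 3.5]) Let (1) be admissible at a locally weakly efficient point $x$. Then there is a nonzero $\lambda\in Q^*$ with $\lambda\circ A=0$. If $Au\in-(Q\setminus\operatorname{int}Q)$, then for each $w\in D_2F(0;u)$ one such $\lambda$ satisfies $\langle\lambda,w\rangle\ge0$.

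If $W$ is infinite-dimensional, $D_2F(0;u)$ can be empty for all $u\neq0$, even for $C^{1,1}$ data (Example 6.2). The second assertion then says nothing in these directions. The finite-dimensional rule can, however, be written without $D_2$.

Fix $e=(e_C,e_K)\in\operatorname{int}Q$ and put

$$B=\{b\in Q^*:\langle b,e\rangle=1\},\qquad \Lambda=\{\lambda\in B:\langle\lambda,a\rangle=0,\ \lambda\circ A=0\}.$$

The bases $B_C$ and $B_K$ of $C^*$ and $K^*$ are defined in the same way as $B$. For $\lambda\in\Lambda$, let $\mathcal L_\lambda(h)=\langle\lambda,F(h)\rangle$ be the Lagrangian. A direction $u$ is *critical* if $Au+\gamma a\in-Q$ for some $\gamma\ge0$. Consider the rule with a moving multiplier,

$$\liminf_{t\downarrow0}\ \max_{\lambda\in\Lambda}\ \frac{\mathcal L_\lambda(tu)}{t^2}\ \ge\ 0, \tag{M}$$

and the rule with a single multiplier,

$$\text{there is }\lambda\in\Lambda\text{ such that }\ \limsup_{t\downarrow0}\frac{\mathcal L_\lambda(tu)}{t^2}\ \ge\ 0. \tag{S}$$

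Neither depends on the choice of $e$, since another choice rescales the multipliers by factors bounded away from $0$ and $\infty$. In finite dimension and for admissible problems, (M) is equivalent to the second-order condition of [1, 6] (Remark 6.1), and it implies (S).

We say that a rule is *valid for $(X,C,K)$* if it holds in every critical direction whenever (1) is admissible at a locally weakly efficient point. Our question is: **for which cones are (M) and (S) valid?**

Theorem 4.2 gives the answer for (M) when $\dim X=n<\infty$, in terms of a property $(P_n)$ of the faces of $B_C$ and $B_K$. Theorem 4.3 shows that the answer really depends on $n$. Theorem 5.1 settles (M) for $\dim X=\infty$, and (S) for every $X$.

Second-order conditions with *approximate* multipliers go back to Levitin, Milyutin and Osmolovskii [14] and Ioffe [9], and the first step in the proof of Theorem 4.1 is of this kind. When the second-order term is a fixed vector, weak\* compactness turns approximate multipliers into exact ones, see e.g. [10]. For ℓ–stable data this term moves, and that is why the geometry of the cone matters.

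The property $(P_1)$ corresponds to strong subdifferentiability [5, 8]. Iterated faces are used in facial reduction [2] and in the work of Godefroy and Indumathi on strong proximinality [7]. Our use of Simons' inequality in Section 5 adapts Godefroy's argument that strongly subdifferentiable norms exist only on Asplund spaces, see [8].

## 2. ℓ–STABILITY

For $\xi\in Y^*$, put $f^\ell(y;h)(\xi)=\liminf_{t\downarrow0}\langle\xi,f(y+th)-f(y)\rangle/t$. The function $f$ is *ℓ–stable at $x$* if, for some $L>0$,

$$|f^\ell(y;h)(\xi)-f^\ell(x;h)(\xi)|\le L\|y-x\|$$

for all $y$ near $x$ and all unit vectors $h\in X$, $\xi\in Y^*$. We use this notion only through the next lemma.

**Lemma 2.1.** Problem (1) is admissible at $x$ if and only if $F(h)=a+Ah+r(h)$, where $A$ is a bounded linear operator, $r(0)=0$, and for some $L>0$ and all $h,h'$ near $0$,

$$\|r(h)-r(h')\|\le L(\|h\|+\|h'\|)\|h-h'\|. \tag{2}$$

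*Proof.* Necessity is [4, Theorem 3.1 and Lemma 3.3], applied with $R=1$ and a fixed small $t$. Conversely, (2) gives continuity near $0$. It also gives $|F^\ell(y;h)(\xi)-\langle\xi,Ah\rangle|\le2L\|y\|$ for small $y$ and unit $h,\xi$, which implies ℓ–stability. □

The base $B$ is convex and weak\* compact. We put $\beta=\sup_{b\in B}\|b\|$ and $\sigma(w)=\max_{b\in B}\langle b,w\rangle$. Then

$$-Q=\{\sigma\le0\},\qquad-\operatorname{int}Q=\{\sigma<0\}.$$

Local weak efficiency therefore implies $\sigma(F(h))\ge0$ for all small $h$.

The counterexamples in Sections 4 and 5 come from one construction. Put $\tau_k=\exp(-\exp k)$ and $\varepsilon_k=\tau_{k+1}^2/2$ for $k\ge0$. Fix a smooth $\theta\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Given a bounded sequence $(v_k)_{k\ge0}$ in $W$, define

$$p(t)=v_k+\theta\big(\ln\ln(1/t)-k\big)(v_{k+1}-v_k),\qquad \tau_{k+1}\le t\le\tau_k,$$

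and $p(t)=v_0$ for $t\ge\tau_0$. Thus $p(\tau_k)=v_k$. Put $q(t)=t^2p(t)$ for $t>0$ and $q(0)=0$.

**Lemma 2.2.** Let $a\in\{0\}\times(-K)$, let $A\colon X\to W$ be bounded and linear, and let

$$(f,g)(h)=F(h)=a+Ah+q(\|h\|).$$

(i) Problem (1) is admissible at $0$, $F'(0)=A$, and $\mathcal L_\lambda(h)=\|h\|^2\langle\lambda,p(\|h\|)\rangle$ for $\lambda\in\Lambda$, $h\ne0$. Moreover, $q''(t)-2p(t)\to0$ as $t\downarrow0$. If $X$ is a Hilbert space, then $F$ is $C^{1,1}$.

(ii) Suppose that there are $b_k\in B$ with

$$\langle b_k,v_k\rangle\ge1,\qquad\langle b_k,v_{k+1}\rangle\ge1,\qquad|\langle b_k,a\rangle|+\|b_k\circ A\|\le\varepsilon_k. \tag{3}$$

Then $\sigma(F(h))\ge\|h\|^2/2$ for $\|h\|\le\tau_0$, and $0$ is locally weakly efficient.

*Proof.* (i) The function $p$ is bounded and smooth on $(0,\infty)$. For $s(t)=\ln\ln(1/t)$ we have $ts'(t)\to0$ and $t^2s''(t)\to0$ as $t\downarrow0$. Hence $tp'(t)\to0$ and $t^2p''(t)\to0$.

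It follows that $q''=2p+4tp'+t^2p''$ is bounded, that $q''-2p\to0$, and that $\|q'(t)\|\le Lt$ for some $L$. The last estimate gives (2). The formula for $\mathcal L_\lambda$ is immediate.

In a Hilbert space, the second derivative of $q(\|\cdot\|)$ at $h\neq0$ has norm at most $\|q''(\|h\|)\|+\|q'(\|h\|)\|/\|h\|$. The first derivative is continuous at $0$, so it is Lipschitz.

(ii) If $\tau_{k+1}\le\|h\|\le\tau_k$, then $p(\|h\|)$ lies on the segment $[v_k,v_{k+1}]$. Thus

$$\langle b_k,F(h)\rangle\ge\|h\|^2-\varepsilon_k\ge\|h\|^2/2.$$

In particular $F(h)\notin-Q$, so either $h$ is infeasible or $f(h)-f(0)\notin-C$. □

## 3. ITERATED FACES

Let $E$ be a Banach space and $\Omega\subset E^*$ a nonempty convex weak\* compact set. For $w\in E$, let $\Omega[w]$ be the face on which $w$ attains its maximum over $\Omega$. We say that $w$ *strongly exposes* $\Omega[w]$ if every maximizing sequence $(b_k)\subset\Omega$ satisfies $\operatorname{dist}(b_k,\Omega[w])\to0$. All distances are taken in the norm.

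**Definition 3.1.** Every such $\Omega$ has property $(P_0)$. For $n\ge1$, the set $\Omega$ has property $(P_n)$ if, for each $w\in E$ that is not constant on $\Omega$, the vector $w$ strongly exposes $\Omega[w]$ and $\Omega[w]$ has $(P_{n-1})$.

For $w_1,\dots,w_n\in E$, write $Rb=(\langle b,w_i\rangle)_{i=1}^n$. Given $\xi\in R(\Omega)$, consider the implication

$$b_k\in\Omega,\quad Rb_k\to\xi\quad\Longrightarrow\quad\operatorname{dist}(b_k,\Omega\cap R^{-1}\xi)\to0. \tag{4}$$

**Lemma 3.2.** Implication (4) always holds if $\xi$ lies in the relative interior of $R(\Omega)$. It holds for all $w_1,\dots,w_n$ and all $\xi\in R(\Omega)$ if and only if $\Omega$ has $(P_n)$.

*Proof.* Let $\xi$ be a relative interior point. Prolonging the segment from $Rb_k$ beyond $\xi$ by a fixed length, we find $b_k'\in\Omega$ and $\mu_k\downarrow0$ or, more generally, $\mu_k\ge0$ tending to $0$, with $\xi=(1-\mu_k)Rb_k+\mu_kRb_k'$. The points $(1-\mu_k)b_k+\mu_kb_k'$ prove (4), since $\Omega$ is bounded.

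The second assertion is proved by induction, the case $n=0$ being trivial. Suppose that $\Omega$ has $(P_n)$ and that $\xi$ is not a relative interior point. Some $\alpha\in\mathbb R^n$ is nonconstant on $R(\Omega)$ and attains its maximum at $\xi$. We may assume $\alpha_n\neq0$. Put $w=\sum\alpha_iw_i$.

The sequence $(b_k)$ is maximizing for $w$, so there are $b_k'\in\Omega[w]$ with $\|b_k-b_k'\|\to0$. The induction hypothesis, applied to $\Omega[w]$ and $w_1,\dots,w_{n-1}$, gives $b_k''\in\Omega[w]$ with $\|b_k'-b_k''\|\to0$ and $\langle b_k'',w_i\rangle=\xi_i$ for $i<n$. Since $\langle b_k'',w\rangle=\sum\alpha_i\xi_i$, the equality holds for $i=n$ too.

Conversely, suppose that (4) holds for all $n$-tuples. The tuple $(w,\dots,w)$ shows that $w$ strongly exposes $\Omega[w]$. The tuples $(w_1,\dots,w_{n-1},w)$ show that $\Omega[w]$ satisfies (4) for all $(n-1)$-tuples. Hence $\Omega[w]$ has $(P_{n-1})$. □

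In particular, $(P_{n+1})$ implies $(P_n)$. The properties are unchanged by translations, dilations, equivalent renormings and embeddings $b\mapsto(b,s)$ with $s$ fixed.

**Lemma 3.3.** (i) If $\Omega'$ and $\Omega''$ have $(P_n)$, then so does $\operatorname{conv}(\Omega'\cup\Omega'')$.

(ii) The base $B$ has $(P_n)$ if and only if $B_C$ and $B_K$ have $(P_n)$.

*Proof.* (i) Let $b_k=\mu_kb_k'+(1-\mu_k)b_k''$ with $b_k'\in\Omega'$, $b_k''\in\Omega''$, and let $Rb_k\to\xi$. It suffices to verify (4) along subsequences for which $\mu_k\to\mu$, $Rb_k'\to\xi'$ and $Rb_k''\to\xi''$. By Lemma 3.2, we can approximate $b_k'$ by $c_k'\in\Omega'\cap R^{-1}\xi'$ and $b_k''$ by $c_k''\in\Omega''\cap R^{-1}\xi''$. Then $\mu c_k'+(1-\mu)c_k''$ lies in $R^{-1}\xi$, and its distance from $b_k$ tends to $0$.

(ii) The set $B$ is the convex hull of $B_C\times\{0\}$ and $\{0\}\times B_K$, so sufficiency follows from (i).

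Let $B$ have $(P_n)$, and let $c_k\in B_C$ satisfy $\langle c_k,y_i\rangle\to\xi_i$ for $i\le n$. Apply (4) to $(c_k,0)$ and $w_i=(y_i-\xi_ie_C,0)$. We obtain $c_k'\in C^*$ with $\|c_k'-c_k\|\to0$ and $\langle c_k',y_i-\xi_ie_C\rangle=0$. The functionals $c_k'/\langle c_k',e_C\rangle$ verify (4) for $B_C$. The argument for $B_K$ is the same. □

The next construction raises the index $n$ by exactly one.

**Lemma 3.4.** Let $H$ be a Hilbert space and $\Omega$ a nonempty closed convex subset of $\{b\in H:\|b\|\le1/2\}$. Put $G(b,s)=\sqrt{(1-\|b\|^2)(1-s^2)}$ and

$$\widehat\Omega=\{(b,s)\in H\times\mathbb R:\ \|b\|\le1,\ |s|\le1,\ \operatorname{dist}(b,\Omega)\le G(b,s)\}.$$

Then $\widehat\Omega$ is closed, bounded and convex, with nonempty interior. For every $n\ge0$, it has $(P_{n+1})$ if and only if $\Omega$ has $(P_n)$.

*Proof.* The function $G$ is concave, being the geometric mean of two nonnegative concave functions. The points of $\Omega\times\{0\}$ are interior. This proves the first assertion.

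Let $w=(y,\alpha)\ne0$. If $y=0$, then $\widehat\Omega[w]=\Omega\times\{\operatorname{sign}\alpha\}$. This face is strongly exposed because $\operatorname{dist}(b,\Omega)\le\sqrt{1-s^2}$ on $\widehat\Omega$. It remains to show that, for $y\neq0$, the face is a strongly exposed point.

Take $z=(b,s)\in\widehat\Omega[w]$. We have $\|b\|<1$, since otherwise $G(z)=0<\operatorname{dist}(b,\Omega)$. Suppose $|s|=1$. Then $b\in\Omega$, and for small $t>0$ the point

$$\big(b+ty,\ s(1-2t^2\|y\|^2)\big)$$

belongs to $\widehat\Omega$. Indeed, the two factors under the root are at least $1/2$ and $2t^2\|y\|^2$. The value of $w$ at this point exceeds $\langle z,w\rangle$ by $t\|y\|^2+O(t^2)>0$, which is impossible. Therefore

$$\mu:=\tfrac12\min\{1-\|b\|^2,\,1-s^2\}>0.$$

Suppose that a maximizing sequence $z_k=(b_k,s_k)$ satisfies $\|z_k-z\|\ge\delta>0$. Let $m_k=(z+z_k)/2$. Let $\phi_k$ be the mean of $1-\|b\|^2$ and $1-\|b_k\|^2$, and $\psi_k$ the mean of $1-s^2$ and $1-s_k^2$. Both lie in $[\mu,1]$. By the parallelogram law,

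$$G(m_k)^2=\big(\phi_k+\tfrac14\|b-b_k\|^2\big)\big(\psi_k+\tfrac14(s-s_k)^2\big)\ge\phi_k\psi_k+\tfrac14\mu\delta^2 .$$

Since $G\le1$, it follows that

$$G(m_k)-\tfrac18\mu\delta^2\ \ge\ \sqrt{\phi_k\psi_k}\ \ge\ \tfrac12\big(G(z)+G(z_k)\big)\ \ge\ \operatorname{dist}\big(\tfrac12(b+b_k),\Omega\big).$$

Both factors of $G(m_k)^2$ are at least $\mu$. By uniform continuity, $\widehat\Omega$ contains a ball about $m_k$ whose radius does not depend on $k$. This is impossible, because $(m_k)$ is maximizing for $w\neq0$. Hence every maximizing sequence converges to $z$. □

## 4. FINITELY MANY VARIABLES

We first fix the first-order data, with $X$ still arbitrary. Let $a\in\{0\}\times(-K)$ and let $A\colon X\to W$ be bounded and linear. We call the pair $(a,A)$ *regular* if

$$b_k\in B,\quad\langle b_k,a\rangle\to0,\quad\|b_k\circ A\|\to0\quad\Longrightarrow\quad\operatorname{dist}(b_k,\Lambda)\to0. \tag{5}$$

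Every weak\* cluster point of such a sequence belongs to $\Lambda$.

**Theorem 4.1.** (i) Let (1) be admissible at a locally weakly efficient point. Then $\Lambda\neq\emptyset$. If $(a,A)$ is regular, then (M) holds in every critical direction.

(ii) If $(a,A)$ is not regular, there is a problem with $F(0)=a$ and $F'(0)=A$ that is admissible at the locally weakly efficient point $0$ and violates (M) for every $u\ne0$. If $X$ is a Hilbert space, its data are $C^{1,1}$.

*Proof.* (i) Let $Au+\gamma a\in-Q$ with $\gamma\ge0$, and put $\Delta_t=r(tu)/t^2$. By (2), $\Delta_t$ stays bounded as $t\downarrow0$.

Take a small $t>0$ and $h=tu+t^2z$, where $z\in X$, $\|z\|\le t^{-1/2}$. By (2),

$$\beta\,\|r(h)-r(tu)\|\le t^2\kappa_t,\qquad\kappa_t:=\beta L(2\|u\|+1)\,t^{1/2}.$$

Furthermore,

$$a+tAu=\tfrac12a+\big(\tfrac12-\gamma t\big)a+t(Au+\gamma a)\in\tfrac12a-Q.$$

Consequently,

$$0\le\frac{\sigma(F(h))}{t^2}\le\sigma\Big(\frac{a}{2t^2}+Az+\Delta_t+\kappa_te\Big).$$

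As $z$ varies, the arguments of $\sigma$ on the right fill a convex set disjoint from $-\operatorname{int}Q$. Separation gives $b_t\in B$ that is nonnegative on this set. Taking the infimum over $z$, we get

$$\frac{\langle b_t,a\rangle}{2t^2}-t^{-1/2}\|b_t\circ A\|+\langle b_t,\Delta_t\rangle\ge-\kappa_t .$$

The first two terms are nonpositive and the third is bounded. Therefore

$$\langle b_t,a\rangle\to0,\qquad\|b_t\circ A\|\to0,\qquad\langle b_t,\Delta_t\rangle\ge-\kappa_t.$$

The direction $u=0$ is critical, so $\Lambda\neq\emptyset$. If $(a,A)$ is regular, then

$$\max_{\lambda\in\Lambda}\frac{\mathcal L_\lambda(tu)}{t^2}=\max_{\lambda\in\Lambda}\langle\lambda,\Delta_t\rangle\ge-\kappa_t-\operatorname{dist}(b_t,\Lambda)\|\Delta_t\|,$$

and the right-hand side tends to $0$.

(ii) Since (5) fails, $\Lambda\ne\emptyset$. Passing to a subsequence, we find $\delta>0$ and $c_j\in B$, $j\ge0$, with

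$$\operatorname{dist}(c_j,\Lambda)>\delta,\qquad|\langle c_j,a\rangle|+\|c_j\circ A\|\le\varepsilon_{2j}.$$

The closed $\delta$-neighbourhood of $\Lambda$ is convex and weak\* compact. Separating $c_j$ from it, we obtain a unit vector $w_j\in W$ with

$$\langle c_j,w_j\rangle\ge m_j+\delta,\qquad m_j:=\max_{\lambda\in\Lambda}\langle\lambda,w_j\rangle.$$

Put

$$v_{2j}=\frac2\delta(w_j-m_je)-e,\qquad v_{2j+1}=e,\qquad b_{2j}=c_j,\qquad b_{2j+1}=c_{j+1}.$$

The sequence $(v_k)$ is bounded and (3) holds, so Lemma 2.2 applies. For $u\ne0$ and $t=\tau_{2j}/\|u\|$,

$$\max_{\lambda\in\Lambda}\frac{\mathcal L_\lambda(tu)}{t^2}=\|u\|^2\max_{\lambda\in\Lambda}\langle\lambda,v_{2j}\rangle=-\|u\|^2 .$$

Hence (M) fails. □

**Theorem 4.2.** Let $\dim X=n<\infty$. Rule (M) is valid for $(X,C,K)$ if and only if $B_C$ and $B_K$ have $(P_n)$. If it is not valid, it fails for a problem with $C^{1,1}$ data and $g(x)=0$.

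*Proof.* By Lemma 3.3, the condition means that $B$ has $(P_n)$.

Suppose that $B$ has $(P_n)$, and let $u$ be critical, with $Au+\gamma a\in-Q$, $\gamma\ge0$. The case $u=0$ is trivial. Otherwise, complete $u$ to a basis $u,h_2,\dots,h_n$ of $X$ and put

$$w_1=(Au+\gamma a)+a,\qquad w_i=Ah_i\quad(2\le i\le n).$$

Both summands of $w_1$ lie in $-Q$. Hence an element of $B$ vanishes at $w_1$ if and only if it vanishes at both $a$ and $Au$. Thus $\Lambda=B\cap R^{-1}0$. Any sequence as in (5) satisfies $Rb_k\to0$, so $(a,A)$ is regular by Lemma 3.2. Theorem 4.1(i) gives (M).

Now suppose that $B$ does not have $(P_n)$. Then (4) fails for some $w_1,\dots,w_n$ and $\xi$. Replacing $w_i$ by $w_i-\xi_ie$, we may assume $\xi=0$. Identify $X$ with the Euclidean space $\mathbb R^n$, and put $a=0$ and $Ah=\sum h_iw_i$. This pair is not regular.

By Lemma 3.2, the point $0\in R(B)$ is not in the relative interior of $R(B)$. So some $u\ne0$ satisfies $\langle b,Au\rangle\le0$ for all $b\in B$, which means that $u$ is critical. Theorem 4.1(ii) completes the proof. □

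Recall that $C$ is *normal* if and only if $C^*-C^*=Y^*$. Equivalently, $y\mapsto\max_{b\in B_C}|\langle b,y\rangle|$ is an equivalent norm on $Y$, see [11].

**Theorem 4.3.** For every $n\ge1$ there is a closed convex pointed normal cone $C_n\subset\ell_2$ with nonempty interior and the following property. For finite-dimensional $X$, rule (M) is valid for $(X,C_n,\{0\})$ if and only if $\dim X\le n$.

*Proof.* Let $\Omega_0=\{b\in\ell_2:b_j\ge0,\ \sum_jb_j\le1/2\}$ and $w=(-1/j)_{j\ge1}$. Then $\Omega_0[w]=\{0\}$, while the halves of the standard unit vectors form a maximizing sequence. So $\Omega_0$ does not have $(P_1)$.

Define $\Omega_n=\frac13\widehat{\Omega_{n-1}}$ in $H_n=\ell_2\times\mathbb R^n$. This set lies in the ball of radius $1/2$. By Lemma 3.4 and induction, it has $(P_n)$ but not $(P_{n+1})$. In $H_n\times\mathbb R\cong\ell_2$, put

$$C_n=\{(y,\alpha):\langle b,y\rangle+\alpha\ge0\ \text{ for all }b\in\Omega_n\}.$$

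The point $(0,1)$ is interior to $C_n$, and the corresponding base of $C_n^*$ is $\Omega_n\times\{1\}$. As $\Omega_n$ has nonempty interior, so does $C_n^*$. Hence $C_n$ is pointed and normal. Now apply Theorem 4.2. □

By a *Bishop–Phelps cone* we mean a cone $\{y:\langle\varphi,y\rangle\ge\|y\|\}$ with $\|\varphi\|>1$. It is closed, convex and pointed, and has nonempty interior. Its dual cone is generated by $\{\varphi-\psi:\|\psi\|\le1\}$, so it is normal.

**Corollary 4.4.** Let $C$ and $K$ be Bishop–Phelps cones in Banach spaces whose norms are Fréchet differentiable off the origin; $Z=\{0\}$ is also allowed. Then (M) is valid for $(X,C,K)$ for every finite-dimensional $X$.

*Proof.* We show that each $w$ that is nonconstant on $B_C$ strongly exposes a single point. This gives $(P_n)$ for all $n$, and the same argument applies to $K$.

Let $m$ be the maximum of $w$ on $B_C$, and put $z=me_C-w$. Then $z$ is a nonzero boundary point of $C$, so $\langle\varphi,z\rangle=\|z\|$. Write a maximizing sequence for $w$ as

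$$b_k=\frac{\varphi-\psi_k}{\langle\varphi-\psi_k,e_C\rangle},\qquad\|\psi_k\|\le1.$$

We have $\langle b_k,z\rangle\to0$, and the denominators are bounded. Hence $\langle\psi_k,z\rangle\to\|z\|$. By Šmulyan's lemma [3, Theorem I.1.4], $\psi_k$ converges in norm to the derivative $\psi$ of the norm at $z$. The functional $\varphi-\psi\in C^*$ is nonzero, so it is positive at $e_C$. Thus $b_k\to(\varphi-\psi)/\langle\varphi-\psi,e_C\rangle$ in norm. □

**Corollary 4.5.** If $C$ is normal and (M) is valid for $(\mathbb R,C,\{0\})$, then $Y$ is an Asplund space. A separable $Y$ carries such a cone if and only if $Y^*$ is separable. In that case one cone serves for all finite-dimensional $X$.

*Proof.* The norm $\max_{b\in B_C}|\langle b,\cdot\rangle|$ has the dual ball $\operatorname{conv}(B_C\cup-B_C)$. This ball has $(P_1)$ by Theorem 4.2 and Lemma 3.3(i). A norm is strongly subdifferentiable if and only if every nonzero vector strongly exposes its face of the dual ball [5]. A Banach space with such a norm is Asplund [8], and a separable Asplund space has a separable dual.

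Conversely, a space with a separable dual has an equivalent Fréchet differentiable norm [3, Theorem II.3.1], and Corollary 4.4 applies. □

## 5. INFINITELY MANY VARIABLES AND A SINGLE MULTIPLIER

We will use Simons' inequality [16]. Let $(z_j)$ be a uniformly bounded sequence of real functions on a nonempty set $\Gamma$. Suppose that every sum $\sum\mu_jz_j$ with $\mu_j\ge0$, $\sum\mu_j=1$ attains its supremum on $\Gamma$. Then

$$\sup_{\Gamma}\ \limsup_{j}z_j\ \ge\ \inf\Big\{\sup_\Gamma z:\ z\in\operatorname{conv}\{z_j\}\Big\}. \tag{6}$$

**Theorem 5.1.** (i) If $\dim X=\infty$, then (M) is valid for $(X,C,K)$ if and only if $B_C$ and $B_K$ are norm compact.

(ii) For any $X\neq\{0\}$, rule (S) is valid for $(X,C,K)$ if and only if $B_C$ and $B_K$ are norm compact.

(iii) If one of these bases is not norm compact, there is a $C^{1,1}$ problem on $X=\mathbb R$ with the following properties. The point $0$ is locally weakly efficient, $u=1$ is critical, and for every $\lambda\in\Lambda$ the Lagrangian $\mathcal L_\lambda$ is strongly concave on some neighbourhood of $0$.

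*Proof.* Both bases are norm compact if and only if $B$ is. In that case every pair $(a,A)$ is regular, so (M) is valid. Take maximizers $\lambda_j$ in (M) along some $t_j\downarrow0$. Since $\Delta_t$ is bounded, any norm cluster point of $(\lambda_j)$ satisfies (S).

From now on, suppose that $B$ is not norm compact. The adjoint of the evaluation operator $W\to C(B,w^*)$ maps the Dirac measures onto $B$. By Schauder's theorem, this operator is not compact. So there are $\delta>0$ and a bounded sequence $(w_j)\subset W$ with

$$\max_{b\in B}|\langle b,w_i-w_j\rangle|\ge\delta\qquad(i\ne j). \tag{7}$$

Let $E$ be the closed linear span of $e$ and the $w_j$. The set $B|_E$ of restrictions is weak\* compact and weak\* metrizable. By (7) and the Arzelà–Ascoli theorem, it is not norm compact. In all the constructions below, $a=0$.

*Proof of (i).* There are $c_k,c\in B$ such that $c_k|_E\to c|_E$ weak\* but not in norm. Let $(y_j)_{j\ge1}$ be dense in the unit ball of $E\cap\ker c$. Choose a biorthogonal system $(h_j,h_j^*)_{j\ge0}$ in $X\times X^*$ with $\|h_j^*\|=1$, and put

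$$Ah=\sum_{j\ge1}2^{-j}\langle h_j^*,h\rangle y_j .$$

Then $\|c_k\circ A\|\le\sum_j2^{-j}|\langle c_k,y_j\rangle|\to0$. Every $\lambda\in\Lambda$ vanishes at all $y_j$ and equals $1$ at $e$, so $\lambda|_E=c|_E$. Hence $(0,A)$ is not regular. Since $Ah_0=0$, the direction $h_0$ is critical, and Theorem 4.1(ii) applies.

*Proof of (ii) and (iii).* We will find an operator $A$ with a nonzero critical direction, and sequences $(v_k)$, $(b_k)$ satisfying (3), such that $(v_k)$ is bounded and

$$\limsup_k\,\langle\lambda,v_k\rangle\le-1\qquad\text{for all }\lambda\in\Lambda. \tag{8}$$

This suffices. Indeed, Lemma 2.2 then gives $\limsup_{t\downarrow0}\mathcal L_\lambda(tu)/t^2\le-\|u\|^2$, so (S) fails. For $X=\mathbb R$, it also gives $\limsup_{h\to0}\mathcal L_\lambda''(h)\le-2$. As $\mathcal L_\lambda$ is $C^{1,1}$, this proves (iii).

Now let $(y_j)$ be a dense sequence in $E$, and choose $d_j\in B[y_j]$. Let $N\subset E^*$ be the linear span of the restrictions $d_j|_E$. We distinguish two cases.

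*Case 1. There are $y\in E$ and $\rho>0$ such that $\operatorname{dist}(b|_E,N)>\rho$ for all $b\in B[y]$.*

Subtracting a multiple of $e$, we may assume $\sigma(y)=0$. Put $Ah=\langle h^*,h\rangle y$ with a unit $h^*\in X^*$; for $X=\mathbb R$, take $Ah=hy$. Then $\Lambda=B[y]$, and any $u$ with $\langle h^*,u\rangle=1$ is critical.

Since $-2\beta\|y-y_j\|\le\langle d_j,y\rangle\le0$, we can choose $b_k$ among the $d_j$ so that $\|b_k\circ A\|\le\varepsilon_k$. In $E^*$, separate the closed $\rho$-neighbourhood of $\Lambda|_E$, which is convex and weak\* compact, from the span of $b_0|_E,\dots,b_k|_E$. We obtain a unit vector $z_k\in E$ with

$$\langle b_j,z_k\rangle=0\quad(j\le k),\qquad\langle\lambda,z_k\rangle\le-\rho\quad(\lambda\in\Lambda).$$

The vectors $v_k=e+2z_k/\rho$ satisfy (3) and (8).

*Case 2. For all $y\in E$ and $\rho>0$, some $b\in B[y]$ satisfies $\operatorname{dist}(b|_E,N)\le\rho$.*

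Put $A=0$, so that $\Lambda=B$ and every direction is critical. Pass to a subsequence of $(w_j)$ on which every $d_i$ converges. By (7), there are vectors $z_j=\pm(w_{2j}-w_{2j+1})$ and $c_j\in B$ with $\langle c_j,z_j\rangle\ge\delta$. The $z_j$ tend to $0$ pointwise on $N$, and $\|z_j\|\le M$ for some $M$.

We claim that they tend to $0$ pointwise on $B$. Otherwise, after passing to a subsequence and changing signs, some $b'\in B$ satisfies $\langle b',z_j\rangle\ge\eta>0$ for all $j$. Let

$$\Gamma=\{b\in B:\operatorname{dist}(b|_E,N)\le\eta/(2M)\}.$$

Every element of $E$ attains its maximum over $B$ on $\Gamma$, so (6) applies. Its left side is at most $\eta/2$ and its right side is at least $\eta$. This contradiction proves the claim.

We may assume that $c_j|_E\to c|_E$ weak\* for some $c\in B$. Choose a subsequence inductively, taking each new index $j$ so large that, for all previously chosen $i$,

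$$|\langle c,z_j\rangle|\le\delta/4,\qquad|\langle c_i,z_j\rangle|\le\delta/2,\qquad|\langle c_j-c,z_i\rangle|\le\delta/4.$$

After relabelling, $|\langle c_i,z_j\rangle|\le\delta/2$ whenever $i\neq j$. Then $b_k=(c_k+c_{k+1})/2$ and $v_k=8z_k/\delta-e$ satisfy (3) and (8). □

For a normal cone $C$, the base $B_C$ is norm compact only if $\dim Y<\infty$, since $Y^*=C^*-C^*$ is then σ-compact. So, when $C$ and $K$ are normal, (S) is valid exactly when $Y$ and $Z$ are finite-dimensional.

## 6. COMPARISON OF THEOREMS

**Remark 6.1.** For admissible problems, (M) implies the second-order assertion of Theorem 1.1, with a multiplier that also satisfies $\langle\lambda,a\rangle=0$. Indeed, let $w\in D_2F(0;u)$ be obtained along $(t_j,u_j)$. By (2), $\|r(t_ju_j)-r(t_ju)\|=o(t_j^2)$. Since $\lambda\circ A=0$ on $\Lambda$,

$$\max_{\lambda\in\Lambda}\langle\lambda,w\rangle=2\lim_j\ \max_{\lambda\in\Lambda}\frac{\mathcal L_\lambda(t_ju)}{t_j^2}\ge0.$$

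If $\dim W<\infty$, every sequence $\Delta_{t_j}$ has a convergent subsequence. In that case (M) is equivalent to the inequality $\max_{\lambda\in\Lambda}\langle\lambda,w\rangle\ge0$ for all $w\in D_2F(0;u)$, which is the condition of [1, 6].

In infinite dimension (M) is strictly stronger, even for the cone used in [4, Example 4.3].

**Example 6.2.** Let $X=\mathbb R$, $Z=\{0\}$ and

$$C=\Big\{y\in\ell_2:\ \sum_{j\ge1}2^{-j/2}y_j\ge\tfrac12\|y\|\Big\}.$$

This is a Bishop–Phelps cone. Let $z\ne0$ be a boundary point of $C$. By the proof of Corollary 4.4, exactly one $\lambda\in B$ vanishes at $z$. Choose an orthonormal sequence $(o_k)$ in $\ker\lambda\cap z^\perp$, and construct $q$ from $v_k=o_k-e$. Put

$$f(h)=-hz+q(|h|).$$

Then $f$ is $C^{1,1}$, $\Lambda=\{\lambda\}$, the direction $u=1$ is critical, and $\mathcal L_\lambda(h)=-h^2$. By Corollary 4.4, the point $0$ is not locally weakly efficient.

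Theorem 1.1 cannot detect this. As $t\downarrow0$, the vectors $p(t)+e\in z^\perp$ tend weakly to $0$ and have norm at least $1/\sqrt2$. Projecting the difference quotients onto $z^\perp$, we see that $D_2f(0;u)=\emptyset$ for all $u\ne0$. The set $D_2f(0;0)$ consists of multiples of $z$, on which $\lambda$ vanishes.

For the positive cone of $C[0,1]$, both rules fail for an explicit function.

**Example 6.3.** Let $Z=\{0\}$ and $e=1$, so that $B$ consists of the probability measures on $[0,1]$. Define $f\colon\mathbb R\to C[0,1]$ by $f(0)=0$ and

$$f(h)(s)=-hs^2-h^2+\frac{4h^2s^2}{h^2+s^2}\qquad(h\ne0).$$

The fraction is homogeneous of degree two and smooth off the origin of $\mathbb R^2$, so $f$ is $C^{1,1}$. For $0<|h|<1$ we have $f(h)(|h|)=h^2-h^3>0$. Thus $0$ is locally weakly efficient.

Since $f'(0)(s)=-s^2$, the direction $u=1$ is critical and the only multiplier is the Dirac measure at $0$. Its Lagrangian is $-h^2$, so both (M) and (S) fail. By Theorem 4.2, this base has none of the properties $(P_n)$, $n\ge1$.

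This failure is different from the envelope-like effect [12, 13], which occurs for smooth data and directions outside our set of critical directions. Here there is no constraint, and $f'(0)u\in-C$.

**Remark 6.4.** In [4, Remark 4.2] it is asked whether strict differentiability can replace ℓ–stability in Theorem 1.1. For (M) it cannot, even in finite dimension. Order the symmetric $2\times2$ matrices by the positive semidefinite cone, and let

$$f(h)=\begin{pmatrix}-h&2|h|^{3/2}\\2|h|^{3/2}&-h^2\end{pmatrix}.$$

This function is $C^1$, and $\det f(h)<0$ for $h\ne0$. Hence $0$ is locally weakly efficient. The direction $u=1$ is critical, the only multiplier is a positive multiple of $\operatorname{diag}(0,1)$, and its Lagrangian is a positive multiple of $-h^2$.

**Remark 6.5.** Replacing the lower limit in (M) by the upper limit gives a rule that follows from either (M) or (S). It holds under the hypotheses of Corollary 4.4 and fails in Example 6.3. We do not have a characterization of the cones for which it is valid.
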